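# Inexact Alternating Direction Methods of Multipliers with Logarithmic–Quadratic Proximal Regularization for Variational Inequalities Without Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence proofs for the alternating direction method of multipliers with logarithmic-quadratic proximal regularization assume that a solution exists. We remove this assumption for the two inexact methods of Li, Liao and Yuan. The operators are continuous and monotone on nonnegative orthants, the coupling constraints are linear, and the proximal matrices are diagonal and positive definite.

The normalized iterates of both methods converge to a vector whose length is the distance of the problem from solvability. If this vector is nonzero, it certifies that there is no solution. With summable errors, the primal iterates converge if and only if the variational inequality over the points of least constraint violation is solvable, and their limit then solves it. The same holds with a constant relative error if the relaxation factor is at most one. For every larger factor it fails for some admissible choice of the other parameters. Under the conditions that guarantee convergence, an ergodic average has gap $O(1/t)$ and excess squared violation $O(1/t^2)$.

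For affine operators and summable errors, the $k$th iterate equals $kd+\ell\ln k+w^\infty+o(1)$. The logarithmic term is present exactly when the logarithmic weight and the primal part of $d$ are both nonzero.

**Keywords** Alternating direction method of multipliers · Logarithmic-quadratic proximal regularization · Inexact · Infeasibility certificate · Least constraint violation · Variational inequality

## 1 Introduction

The logarithmic-quadratic proximal (LQP) term of [1] turns the complementarity subproblems of the alternating direction method of multipliers (ADMM) [2] into systems of equations [3, 4]. Li, Liao and Yuan [5] allowed these equations to be solved inexactly in two ways: with summable errors, or with a constant relative error followed by a correction step. Their analysis, like later work such as [6], starts from a solution and measures the distance to it. It therefore says nothing about a model that has no solution, such as a network whose demand exceeds its capacity.

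For the classical ADMM, unsolvability forces divergence [7]. The theory of nonexpansive maps [8, 9] describes this divergence, and it leads to infeasibility certificates in convex optimization [10–13]. Convergence to a point of least constraint violation is known, under various assumptions, for augmented Lagrangian methods [14, 15], for ADMM and Douglas–Rachford splitting [16, 17], and for a primal-dual method [18]. These results concern minimization problems and methods without a logarithmic term. For augmented Lagrangian methods with a constant relative error, the conclusion in [19] is that the iterates are unbounded when no saddle point exists. We know of no earlier proof that an ADMM with a constant relative error converges to a least-violation solution.

We study both algorithms of [5], unchanged, for continuous monotone operators on nonnegative orthants and with no assumption of feasibility or solvability. There are three main results.

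1. The normalized iterates of both algorithms converge to the same vector $d_*$. It is a certificate of unsolvability whenever it is nonzero (Theorems 4.1 and 5.1).
2. The first algorithm solves the least-violation problem whenever that problem is solvable. So does the second, if its relaxation factor satisfies $\gamma\le1$. The range $\gamma\in\,]1,2[$, which is safe on solvable problems, is unsafe for some admissible values of the other parameters (Proposition 5.1).
3. For affine operators, the iterates of the first algorithm have an asymptotic expansion with a convergent remainder. The LQP term produces a logarithmic drift that the quadratic proximal method does not have (Theorem 4.3).

Section 2 states the model. Section 3 develops the tools and a proof framework common to both algorithms. Sections 4 and 5 treat the two algorithms in turn, and Sect. 6 concludes.

## 2 Model and Motivation

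Let $f:\mathbb R^n_+\to\mathbb R^n$ and $g:\mathbb R^p_+\to\mathbb R^p$ be continuous and monotone, and let $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times p}$ and $b\in\mathbb R^m$. Write $N:=n+p$, $u:=(x,y)$, $F(u):=(f(x),g(y))$ and $C:=[A,\,B]$. The problem is the variational inequality for $F$ over $\{u\ge0\mid Cu=b\}$. This set may be empty.

With $w:=(u,\lambda)$, put
$$Q(w):=\begin{pmatrix}F(u)-C^T\lambda\\ Cu-b\end{pmatrix},\qquad \mathcal W:=\mathbb R^N_+\times\mathbb R^m,\qquad \mathcal W^+:=\mathbb R^N_+\times\{0\}.$$
The map $Q$ is monotone, and $\mathcal W^+$ is the dual cone of $\mathcal W$. We denote by $\mathrm{VI}(Q)$ the problem of finding $w\in\mathcal W$ with $(z-w)^TQ(w)\ge0$ for all $z\in\mathcal W$. Equivalently, $Q(w)\in\mathcal W^+$ and $w^TQ(w)=0$.

Fix $\mu\in[0,1[$ and positive definite diagonal matrices $R$ and $S$. Given $w=(x,y,\lambda)$, one sweep of ADMM with LQP regularization and residuals $\xi_x,\xi_y$ is
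$$\begin{aligned}
&f(\tilde x)-A^T[\lambda-(A\tilde x+By-b)]+R[(\tilde x-x)+\mu(x-x^2/\tilde x)]+\xi_x=0,\\
&g(\tilde y)-B^T[\lambda-(A\tilde x+B\tilde y-b)]+S[(\tilde y-y)+\mu(y-y^2/\tilde y)]+\xi_y=0,\\
&\tilde\lambda=\lambda-(A\tilde x+B\tilde y-b).
\end{aligned}\tag{1}$$
Squares and quotients are taken componentwise. For $\mu=0$, the first two lines are read as complementarity problems, which gives the quadratic proximal ADMM. We use the identity as penalty matrix. A general $H\succ0$ is covered by replacing $(A,B,b,\lambda)$ with $(H^{1/2}A,H^{1/2}B,H^{1/2}b,H^{-1/2}\lambda)$.

The polyhedron $C\mathbb R^N_+-b$ has a unique element $r_*$ of least norm. The points of least violation form the nonempty polyhedron $\mathcal U_*:=\{u\ge0\mid Cu=b+r_*\}$. The *least-violation problem* is
$$\text{find }u_*\in\mathcal U_*\text{ such that }(u-u_*)^TF(u_*)\ge0,\quad\forall u\in\mathcal U_*.\tag{LV}$$
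If the constraints are consistent, this is the original problem.

Put $q:=C^Tr_*$. The optimality conditions for $r_*$ give $q\ge0$ and $b^Tr_*=-\|r_*\|^2$. Thus $-r_*$ is a Farkas certificate of inconsistency when $r_*\ne0$. For every $u$,
$$q^Tu=r_*^T(Cu-b-r_*),\qquad \|Cu-b\|^2-\|r_*\|^2=\|Cu-b-r_*\|^2+2q^Tu.\tag{2}$$
In particular, $q^Tu=0$ on $\mathcal U_*$. The algorithms below do not know $r_*$.

When $r_*\neq0$, every sweep moves the multiplier by at least $\|r_*\|$. A criterion that compares the error with the whole step, as in the hybrid proximal framework [20], then tolerates errors of a fixed size forever. The relative criterion of [5] compares the error with the primal step only, so the drift of the multiplier does not affect it. The step-size of the correction in [5] is affected by the drift, and this is the source of the threshold $\gamma=1$.

## 3 Preliminaries

### 3.1 Some Basic Definitions and Properties

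The subscripts $u,x,y,\lambda$ denote the parts of a vector in $\mathbb R^{N+m}$, and the index $i$ runs over $1,\dots,N$. The letter $K$ denotes constants that do not depend on the iteration counter. Let $D:=\operatorname{diag}(R,S)$ have diagonal entries $D_i$, and put
$$G:=\operatorname{diag}\big((1+\mu)R,\ (1+\mu)S+B^TB,\ I\big),\qquad Ew:=(0,By).$$
Then $E^2=0$ and $\|Ew\|_G\le\|w\|_G$, where $\|w\|_G^2:=w^TGw$. Let $P$ be the projection onto $\mathcal W$ in the $G$-norm. It is nonexpansive in that norm, and $G(Pz-z)\in\mathcal W^+$ for every $z$.

**Definition 3.1** A *step* from $w\in\mathcal W$ with residual $\xi\in\mathbb R^{N+m}$ is a point $\tilde w=w+\delta\in\mathcal W$ such that $\bar w:=\tilde w+E\delta$ and some $\zeta\in\mathcal W^+$ satisfy
$$Q(\bar w)-\zeta+G\delta+\xi=0,\qquad \tilde u_i\zeta_i=\mu D_i\delta_i^2\quad(i=1,\dots,N).\tag{3}$$

We have the identity $(\tilde x-x)+\mu(x-x^2/\tilde x)=(1+\mu)\delta_x-\mu\delta_x^2/\tilde x$. Hence (3) is the sweep (1) when $\xi_\lambda=0$ and $u>0$. Definition 3.1 also covers points $w$ on the boundary of $\mathcal W$.

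A step with $\xi=0$ exists and is unique. Indeed, its $x$-part is the inclusion
$$0\in f(\tilde x)+A^T(A\tilde x+By-b-\lambda)+R(\tilde x-(1-\mu)x)+\partial\psi(\tilde x),$$
where $\psi$ is the indicator of the orthant plus the nonzero terms of $-\mu\sum_jR_{jj}x_j^2\ln\tilde x_j$. The operator on the right is maximal monotone [21] and strongly monotone. The $y$-part is treated in the same way. We denote this exact step by $Tw$.

For $d\in\mathcal W$, put $h(d):=\sup_{z\in\mathcal W}d^TQ(z)$. We call $d$ a *certificate* if $h(d)<0$. In that case no $z\in\mathcal W$ has $Q(z)\in\mathcal W^+$, so $\mathrm{VI}(Q)$ has no solution. Let $\mathcal C$ be the closed convex hull of $Q(\mathcal W)-\mathcal W^+$. The next lemma adapts the classical minimal displacement vector [8] to our model.

**Lemma 3.1** *There is a unique $d_*\in\mathcal W$ with $-Gd_*\in\mathcal C$ and $h(d_*)\le-\|d_*\|_G^2$. It satisfies*
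$$\|d-d_*\|_G^2\le\|d\|_G^2-\|d_*\|_G^2\quad\text{whenever }-Gd\in\mathcal C,\tag{4}$$
$$\|d_*\|_G=\inf\{\|d\|_G\mid \mathrm{VI}(Q+Gd)\text{ has a solution}\}.\tag{5}$$
*A certificate exists if and only if $d_*\ne0$, and $d_*$ is then a certificate.*

*Proof* Let $z_j$ solve the strongly monotone problem with operator $z\mapsto Q(z)+Gz/j$, and put $d_j:=z_j/j$. Then $z_j$ solves $\mathrm{VI}(Q+Gd_j)$, so $-Gd_j\in\mathcal C$. Monotonicity gives $(z-z_j)^T(Q(z)+Gd_j)\ge0$ for $z\in\mathcal W$, that is,
$$d_j^TQ(z)+\|d_j\|_G^2\le z^T(Q(z)+Gd_j)/j.$$
The choice $z=0$ shows that $\{d_j\}$ is bounded. Any cluster point $d_*$ has the two required properties.

For $c\in\mathcal C$ we have $d_*^Tc\le h(d_*)\le-\|d_*\|_G^2$. This is (4), which also gives uniqueness. Solvability of $\mathrm{VI}(Q+Gd)$ implies $-Gd\in\mathcal C$, so (5) follows from (4) and the construction of $d_*$. Finally, a certificate separates $0$ from $\mathcal C$, and hence forces $d_*\ne0$. □

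We shall use the following standard fact several times. If nonnegative sequences satisfy
$$\rho_{k+1}\le\sqrt{(\rho_k+e_k)^2-\beta_k}+e_k,\qquad\sum_k e_k<\infty,\tag{6}$$
then $\{\rho_k\}$ converges and $\sum_k\beta_k<\infty$. Indeed, $\rho_{k+1}\le\rho_k+2e_k$ and $\beta_k\le\rho_k^2-\rho_{k+1}^2+Ke_k$.

### 3.2 Key Lemmas

Fix $\nu\in[0,1[$. The relative error criterion is
$$\xi_\lambda=0,\qquad\|\xi_u\|_{D^{-1}}\le\nu(1-\mu)\|\delta_u\|_D.\tag{7}$$
It is implied by the criteria (43) and (45) of [5]. Define
$$v:=\delta+G^{-1}\xi,\qquad\varphi=\varphi(\delta,\xi):=(\delta+E\delta)^TGv-\mu\|\delta_u\|_D^2,$$
$$Y(\delta):=(1-\mu)(1-\nu^2)\|\delta_u\|_D^2+\|\delta_\lambda+B\delta_y\|^2.$$
The quadratic form $Y$ is positive definite, so $Y(\delta)\ge\kappa\|\delta\|_G^2$ for some $\kappa>0$.

The first lemma sharpens Proposition 5.1 of [5] and restates Lemma 5.1 of [5] for an arbitrary step-size.

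**Lemma 3.2** *If $\delta$ and $\xi$ satisfy (7), then*
$$2\varphi-\|v\|_G^2\ge Y(\delta).\tag{8}$$
*Suppose also that they belong to a step from $w$. For $\alpha>0$ and $\sigma\in\,]0,1]$, put $\theta:=\sigma\alpha$ and*
$$w_+:=(1-\sigma)w+\sigma P[w+\alpha v].\tag{9}$$
*Then, for every $z\in\mathcal W$,*
$$\|w_+-z\|_G^2\le\|w-z\|_G^2+2\theta(z-\bar w)^TQ(z)-\theta\big(2\varphi-\alpha\|v\|_G^2\big).\tag{10}$$

*Proof* Expanding the definitions gives
$$2\varphi-\|v\|_G^2=(1-\mu)\|\delta_u\|_D^2-\|\xi\|_{G^{-1}}^2+\|\delta_\lambda+B\delta_y\|^2.$$
Since $\|\xi\|_{G^{-1}}\le\|\xi_u\|_{D^{-1}}$, this proves (8). By monotonicity and (3),
$$(z-\bar w)^TQ(z)\ge(z-\bar w)^T(\zeta-Gv)\ge-\mu\|\delta_u\|_D^2+(\bar w-z)^TGv=\varphi+(w-z)^TGv.$$
Insert this bound into $\|w_+-z\|_G^2\le(1-\sigma)\|w-z\|_G^2+\sigma\|w+\alpha v-z\|_G^2$ to obtain (10). □

The usual LQP estimate compares a step with a fixed point. Since no fixed point need exist, we also compare two steps with each other.

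**Lemma 3.3** *Consider two steps, from $w$ and from $w'$, with arbitrary residuals $\xi$ and $\xi'$. The numbers $\pi_i:=\tilde u_i\zeta_i'+\tilde u_i'\zeta_i-2\mu D_i\delta_i\delta_i'$ are nonnegative, and*
$$\|\tilde w-\tilde w'\|_G^2+\frac\kappa2\|\delta-\delta'\|_G^2+2\sum_i\pi_i\le\big(\|w-w'\|_G+K\|\xi-\xi'\|\big)^2,\tag{11}$$
*where $K$ depends only on $G$ and $\kappa$. In particular, $T$ is an averaged nonexpansive map in the $G$-norm.*

*Proof* By the arithmetic-geometric mean inequality and (3),
$$\tilde u_i\zeta_i'+\tilde u_i'\zeta_i\ge2\sqrt{\tilde u_i\zeta_i\,\tilde u_i'\zeta_i'}=2\mu D_i|\delta_i\delta_i'|.$$
Hence $\pi_i\ge0$. Write $[\,\cdot\,]$ for the difference between an unprimed and a primed quantity. Then (3) gives $[\bar w]^T[\zeta]=\mu\|[\delta_u]\|_D^2-\sum_i\pi_i$. Monotonicity gives $[\bar w]^T([\zeta]-G[\delta]-[\xi])\ge0$. Since $[\bar w]=[w]+[\delta]+E[\delta]$, it follows that
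$$[w]^TG[\delta]\le-\varphi([\delta],0)-\sum_i\pi_i-[\bar w]^T[\xi].$$
Now apply (8) to the pair $([\delta],0)$. We obtain
$$\|[\tilde w]\|_G^2+\kappa\|[\delta]\|_G^2+2\sum_i\pi_i\le\|[w]\|_G^2+2\|[\xi]\|_{G^{-1}}\big(\|[w]\|_G+2\|[\delta]\|_G\big).$$
Young's inequality gives (11). □

The last lemma removes the drift of the multiplier. Related ideas are the comparison with a drifting reference point in [17] and the interpretation of a primal-dual method as a penalty method in [18]. For $\tau\ge0$, put
$$Q_\tau(w):=\begin{pmatrix}F(u)+\tau q-C^T\lambda\\ Cu-b-r_*\end{pmatrix}.$$
This operator has the same form as $Q$, and its constraints are consistent.

**Lemma 3.4** *Consider a step from $w$ that satisfies (7), and let $\Theta\ge0$. Put $\hat w:=w+(0,\Theta r_*)$ and $\hat\delta:=\delta+(0,r_*)$. Then $\hat w+\hat\delta$ is a step from $\hat w$ for $Q_{\Theta+1}$, with the same $\xi$ and $\zeta$, and it satisfies (7). For the same $\alpha$ and $\sigma$, its corrected point (9) is $w_++(0,(\Theta+\theta)r_*)$.*

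*Proof* The point $\hat w+\hat\delta+E\hat\delta$ equals $\bar w+(0,(\Theta+1)r_*)$. At this point $Q_{\Theta+1}$ takes the value $Q(\bar w)-(0,r_*)$, while $G\hat\delta=G\delta+(0,r_*)$. Hence (3) is preserved. Criterion (7) is preserved because $\hat\delta_u=\delta_u$. The last assertion holds because $P$ acts on the $u$-part alone. □

### 3.3 Proof Framework of Convergence

Both algorithms generate sequences of the following kind. Let $\sigma\in\,]0,1]$, and let $\{\alpha_k\}$ lie in a compact subinterval of $]0,\infty[$. From $w^k\in\mathcal W$, take a step $\tilde w^k$ satisfying (7), form $w^k_+$ by (9), and choose $w^{k+1}\in\mathcal W$ with
$$\|w^{k+1}-w^k_+\|_G\le e_k,\qquad\sum_ke_k<\infty.$$
We call such a sequence a *run*. Put
$$\theta_k:=\sigma\alpha_k,\qquad\Theta_k:=\sum_{j<k}\theta_j,\qquad\tau_k:=\Theta_k+1.$$
These sums grow linearly in $k$. A hat denotes a quantity of the shifted step of Lemma 3.4 with $\Theta=\Theta_k$.

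**Theorem 3.1** *Suppose that a run satisfies, for some $c>0$ and all $k$,*
$$2\varphi_k-\alpha_k\|v^k\|_G^2\ge c\|\delta^k\|_G^2.\tag{12}$$
*Then $w^k/\Theta_k\to d_*$.*

*Proof* Let $z$ solve $\mathrm{VI}(Q+Gd)$ for some $d$. Put $\beta:=\|d\|_G$ and $\rho_k:=\|w^k-z\|_G$. Then
$$(z-\bar w^k)^TQ(z)\le(\bar w^k-z)^TGd\le\beta(\rho_k+2\|\delta^k\|_G).$$
By (10) and (12),
$$\|w^k_+-z\|_G^2\le\rho_k^2+2\theta_k\beta\rho_k+4\theta_k\beta^2/c.$$
Induction gives
$$\rho_k\le\rho_0+\sum_{j<k}e_j+\beta\Theta_k+2\beta\sqrt{\Theta_k/c}.$$
By (5), therefore, $\limsup_k\|w^k\|_G/\Theta_k\le\|d_*\|_G$.

On the other hand, $-Gv^k=Q(\bar w^k)-\zeta^k$. Together with the property of $P$ noted in Sect. 3.1, this gives $-G(w^k_+-w^k)/\theta_k\in\mathcal C$. Put $d^k:=\Theta_k^{-1}\sum_{j<k}(w^j_+-w^j)$. Then $-Gd^k\in\mathcal C$ by convexity, and $d^k-w^k/\Theta_k\to0$. The assertion follows from (4). □

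The second condition is the shifted form of (12):
$$2\hat\varphi_k-\alpha_k\|\hat v^k\|_G^2\ge c\|\hat\delta^k\|_G^2.\tag{13}$$
Suppose that it holds. Take $z=(u,\lambda)$ with $u\in\mathcal U_*$, apply (10) to the shifted steps, and sum over $s\le k<t$. This gives
$$\begin{aligned}\sum_{k=s}^{t-1}\theta_k\Big[(\tilde u^k-u)^TF(u)-\lambda^T(C\tilde u^k-b-r_*)&+\tau_kq^T\tilde u^k+\frac c2\|\hat\delta^k\|_G^2\Big]\\&\le\frac12\|\hat w^s-z\|_G^2+\sum_{k=s}^{t-1}e_k\|\hat w^{k+1}-z\|_G.\end{aligned}\tag{14}$$

**Theorem 3.2** *Suppose that a run satisfies (13) for some $c>0$ and all $k$, and that (LV) has a solution.*

(i) *The sequence $\{u^k\}$ converges to a solution of (LV), the sequence $\{\lambda^k+\Theta_kr_*\}$ converges, and*
$$\sum_k\big(\|\hat\delta^k\|_G^2+\tau_kq^T\tilde u^k\big)<\infty.\tag{15}$$

(ii) *For $t\ge1$, the average $\bar u_t:=\sum_{k=t}^{2t-1}\theta_k\tilde u^k\big/\sum_{k=t}^{2t-1}\theta_k$ satisfies*
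$$(\bar u_t-u)^TF(u)\le\frac{K(1+\|u\|^2)}t\quad\forall u\in\mathcal U_*,\qquad\|C\bar u_t-b\|^2-\|r_*\|^2\le\frac K{t^2}.\tag{16}$$

*Proof* (i) Since $\mathcal U_*$ is a polyhedron, a solution $u_*$ of (LV) has a multiplier $\lambda_*$. Thus $z_*:=(u_*,\lambda_*)$ solves $\mathrm{VI}(Q_0)$. Because $q^Tu_*=0$, for every $w\in\mathcal W$ we have
$$(z_*-w)^TQ_\tau(z_*)\le-\tau q^Tu\le0.$$
By Lemma 3.4, (10) and (13), inequality (6) holds with
$$\rho_k=\|\hat w^k-z_*\|_G,\qquad\beta_k=\theta_k\big(2\tau_kq^T\tilde u^k+c\|\hat\delta^k\|_G^2\big).$$
Hence $\{\hat w^k\}$ is bounded and (15) holds. In particular $\hat\delta^k\to0$, and $\xi^k\to0$ by (7).

Let $z^\infty=(u^\infty,\lambda^\infty)$ be a cluster point of $\{\hat w^k\}$. Along the corresponding subsequence, the shifted equation (3) reads
$$\zeta^k=Q_0(z^\infty)+\tau_k(q,0)+o(1).$$
Its last $m$ rows give $u^\infty\in\mathcal U_*$, so $q^Tu^\infty=0$. For the other rows there are two cases.

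- If $q_i=0$, then $Q_0(z^\infty)_i=\lim\zeta_i^k\ge0$, and $u_i^\infty Q_0(z^\infty)_i=\lim\mu D_i(\delta_i^k)^2=0$.
- If $q_i>0$, then $u_i^\infty=0$, and $Q_\tau(z^\infty)_i\ge0$ for all large $\tau$.

Thus $z^\infty$ solves $\mathrm{VI}(Q_\tau)$ for all large $\tau$, which implies that $u^\infty$ solves (LV). Moreover, (6) holds for all large $k$ with $\rho_k=\|\hat w^k-z^\infty\|_G$ and $\beta_k=0$. This distance converges and has a subsequence tending to zero. Hence $\hat w^k\to z^\infty$.

(ii) Put $\hat r_t:=C\bar u_t-b-r_*$. Since $\{\hat w^k\}$ is bounded, (14) over $t\le k<2t$ gives
$$(\bar u_t-u)^TF(u)-\lambda^T\hat r_t+\tau_tq^T\bar u_t\le K(1+\|u\|^2+\|\lambda\|^2)/t.$$
The choice $\lambda=0$ proves the first bound. Next take $u=u_*$ and $\lambda=\lambda_*-\hat r_t/\|\hat r_t\|$, or $\lambda=\lambda_*$ if $\hat r_t=0$. Since $(\bar u_t-u_*)^TF(u_*)-\lambda_*^T\hat r_t\ge0$, we obtain $\|\hat r_t\|+\tau_tq^T\bar u_t\le K/t$. The second bound follows from (2). □

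## 4 The First Algorithm

### 4.1 Algorithm 1

This is Algorithm 1 of [5] without its stopping test. We allow nonnegative as well as positive approximations.

**Algorithm 1**

**Step 0.** Choose $w^0\in\mathcal W$ and a nonnegative sequence $\{\nu_k\}$ with $\sum_k\nu_k<\infty$. Set $k=0$.

**Step 1.** With $(\tilde x^k,\tilde y^k,\tilde\lambda^k):=Tw^k$, find $x^{k+1}\ge0$ and $y^{k+1}\ge0$ such that
$$\|x^{k+1}-\tilde x^k\|\le\nu_k,\qquad\|y^{k+1}-\tilde y^k\|\le\nu_k.$$

**Step 2.** Set $\lambda^{k+1}:=\lambda^k-(Cu^{k+1}-b)$, increase $k$ by one, and return to Step 1.

The sequence is a run with $\xi^k=0$, $\sigma=\alpha_k=1$, $\Theta_k=k$ and $e_k=K\nu_k$. By (8), it satisfies both (12) and (13).

### 4.2 Convergence

**Theorem 4.1** *Let $\{w^k\}$ be generated by Algorithm 1.*

(i) *We have $w^{k+1}-w^k\to d_*$.*

(ii) *If (LV) has a solution, then $\{u^k\}$ converges to one, $\{\lambda^k+kr_*\}$ converges, and $d_*=(0,-r_*)$.*

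(iii) *If (LV) has no solution, then $\|u^k\|\to\infty$.*

*Proof* (i) We first treat an exact orbit $\{T^kw\}$, following the argument of [9]. Let $\delta^k$ be its increments. By Lemma 3.3, $\|\delta^k\|_G$ is nonincreasing and $\delta^{k+1}-\delta^k\to0$. For each fixed $j$, therefore,
$$j\lim_k\|\delta^k\|_G=\lim_k\|T^{k+j}w-T^kw\|_G\le\|T^jw-w\|_G.$$
Divide by $j$ and use Theorem 3.1 to obtain $\lim_k\|\delta^k\|_G\le\|d_*\|_G$. Since $-G\delta^k\in\mathcal C$, inequality (4) gives $\delta^k\to d_*$.

For the inexact sequence, $\|w^k-T^{k-j}w^j\|_G\le\sum_{l\ge j}e_l$ whenever $k\ge j$. Letting $k\to\infty$ and then $j\to\infty$ proves (i). It also shows that $Tw^k-w^k\to d_*$.

(ii) This follows from (i) and Theorem 3.2.

(iii) Suppose that a subsequence of $\{u^k\}$ converges to $u^\infty$. By (i), $d_*$ has the form $(0,-r)$. Hence $\delta^k_u\to0$ and $Cu^\infty-b=r$. The inequality $h(d_*)\le-\|d_*\|_G^2$ says that $r^T(Cu-b)\ge\|r\|^2$ for all $u\ge0$. Thus $r=r_*$ and $u^\infty\in\mathcal U_*$.

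By (3), $F(\tilde u^k)=C^T\bar\lambda^k+\zeta^k_u+o(1)$. Along the subsequence, $\zeta_i^k\to0$ whenever $u_i^\infty>0$. So $F(u^\infty)$ lies in the closure of
$$\{C^T\lambda+s\mid \lambda\in\mathbb R^m,\ s\ge0,\ s^Tu^\infty=0\}.$$
This cone is polyhedral and therefore closed. It follows that $u^\infty$ solves (LV). □

### 4.3 Convergence Rate

**Theorem 4.2** *Let $\{w^k\}$ be generated by Algorithm 1, and suppose that (LV) has a solution. Then (16) holds for the averages of the exact subproblem solutions $\tilde u^k$. If $\{\nu_k\}$ is nonincreasing, then also*
$$\|u^{k+1}-u^k\|+\|Cu^{k+1}-b-r_*\|=o(k^{-1/2}).$$

*Proof* The first claim is Theorem 3.2(ii). For the second, put
$$a_k:=\|\delta^k\|_G^2-\|r_*\|^2=\|\hat\delta^k\|_G^2+2q^T\tilde u^k,$$
where the equality follows from (2). By (15), $\sum_ka_k<\infty$. With $\epsilon:=w^{k+1}-Tw^k$, Lemma 3.3 gives
$$\|\delta^{k+1}+\epsilon\|_G^2+\frac\kappa2\|\delta^{k+1}-\delta^k\|_G^2\le\|\delta^k+\epsilon\|_G^2.$$
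Hence $a_{k+1}\le a_k+2e_k^2/\kappa$. Compare $a_k$ with each $a_j$ for $k/2\le j\le k$ and sum. This yields
$$ka_k\le2\sum_{j\ge k/2}a_j+Kk\sum_{j\ge k/2}e_j^2.$$
A nonincreasing summable sequence is $o(1/k)$, so the right-hand side tends to zero. Thus $\|\hat\delta^k\|_G+e_k=o(k^{-1/2})$, which proves the claim. □

We now include the case in which the primal variables drift as well. The tool is a theorem of Kohlberg [22]:

> If a map $\Phi$ of a finite-dimensional normed space into itself is nonexpansive and piecewise affine with finitely many pieces, then there are vectors $a,d$ such that $\Phi(a+\tau d)=a+(\tau+1)d$ for all $\tau\ge0$.

Every orbit of such a map is $kd+O(1)$. For $\mu>0$, however, $T$ is in general not piecewise affine even when $f$ and $g$ are affine, and an additional term appears.

**Theorem 4.3** *Let $\{w^k\}$ be generated by Algorithm 1, and write $d:=d_*$.*

(i) *We have*
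$$\liminf_{k\to\infty}\frac{d^TG(w^k-kd)}{\ln k}\ge\mu\|d_u\|_D^2.$$

(ii) *If $f$ and $g$ are affine, then*
$$w^k=kd+\ell\ln k+w^\infty+o(1)\tag{17}$$
*for some vectors $\ell$ and $w^\infty$. The vector $\ell$ depends neither on $w^0$ nor on the errors. It satisfies $d^TG\ell=\mu\|d_u\|_D^2$, and $\ell=0$ if and only if $\mu d_u=0$.*

*Proof* (i) By (3) and Lemma 3.1,
$$d^TG\delta^k=d^T\zeta^k-d^TQ(\bar w^k)\ge d^T\zeta^k+\|d\|_G^2.$$
If $d_i>0$, then $\delta_i^k\to d_i$ and $\tilde u_i^k/k\to d_i$, so $k\zeta_i^k\to\mu D_id_i$. Hence $kd^T\zeta^k\to\mu\|d_u\|_D^2$. Summation over $k$ proves (i).

(ii) Write $Q(w)=Mw+Q(0)$, where $M+M^T\succeq0$, and put $\chi:=(\mu Dd_u,0)$. For vectors $\ell,a,a^1$, define
$$z(k):=kd+\ell\ln k+a+\frac{a^1}k,\qquad\omega(k):=Q(z(k))+G\Big(d+\frac\ell k\Big)-\frac\chi k.$$
With $s:=Q(a)+Gd$ and $s^1:=Ma^1+G\ell-\chi$, we have
$$\omega(k)=kMd+(\ln k)M\ell+s+\frac{s^1}k.$$
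Call the curve $z(\cdot)$ *admissible* if $z(k)\in\mathcal W$, $\omega(k)\in\mathcal W^+$ and $z(k)^T\omega(k)=0$ for all large $k$.

Each component of $z$ and $\omega$ is a linear combination of $k$, $\ln k$, $1$ and $1/k$. On an admissible curve, therefore, at least one of $z_i$ and $\omega_i$ vanishes identically for each $i$. If the other does not, it is eventually at least a positive multiple of $1/k$.

*Step 1: an admissible curve exists.* Let $\varepsilon\in[0,1]$. Consider the map that sends $w\in\mathbb R^{N+m}$ to the solution of the variational inequality on $\mathcal W$ with operator $z\mapsto Q(z)-\varepsilon\chi+G(z-w)$. This map is nonexpansive in the $G$-norm and piecewise affine [23]. By Kohlberg's theorem, there are $a_\varepsilon,d_\varepsilon$ such that
$$a_\varepsilon+\tau d_\varepsilon\ \text{ solves }\ \mathrm{VI}(Q-\varepsilon\chi+Gd_\varepsilon)\quad\text{for all }\tau\ge0.\tag{18}$$
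For $\varepsilon=0$, property (18) forces $d_0=d$. Indeed, $d_0\in\mathcal W$ and $-Gd_0\in\mathcal C$. Letting $\tau\to\infty$ in $(z-a_0-\tau d_0)^T(Q(z)+Gd_0)\ge0$ gives $h(d_0)\le-\|d_0\|_G^2$, so Lemma 3.1 applies.

Put $s_\varepsilon:=Q(a_\varepsilon)-\varepsilon\chi+Gd_\varepsilon$. Property (18) holds if and only if $a_\varepsilon,d_\varepsilon\in\mathcal W$ and $s_\varepsilon,Md_\varepsilon\in\mathcal W^+$, and there is a set $I\subseteq\{1,\dots,N\}$ with
$$(s_\varepsilon)_i=(Md_\varepsilon)_i=0\quad(i\in I),\qquad(a_\varepsilon)_i=(d_\varepsilon)_i=0\quad(i\notin I).$$
For each $I$, these conditions define a polyhedron of triples $(\varepsilon,a_\varepsilon,d_\varepsilon)$. The projections of these finitely many polyhedra onto the $\varepsilon$-axis are closed intervals that cover $[0,1]$. Hence one polyhedron contains a segment
$$(\varepsilon,\ a+\varepsilon a^1,\ d+\varepsilon\ell),\qquad0\le\varepsilon\le\varepsilon_0,$$
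with $\varepsilon_0>0$. If $\chi=0$, we take $\ell=a^1=0$.

For large $k$, both $1/k$ and $(\ln k)/k$ lie in $[0,\varepsilon_0]$. The identities
$$z(k)=\Big(a+\frac{a^1}k\Big)+k\Big(d+\frac{\ln k}k\ell\Big),\qquad\omega(k)=\Big(s+\frac{s^1}k\Big)+kM\Big(d+\frac{\ln k}k\ell\Big)$$
then show that $z(\cdot)$ is admissible.

The support conditions give $d^TMd=0$, $(a^1)^TMd=0$ and $d^Ts^1=0$. The first equality implies $M^Td=-Md$, so $d^TMa^1=0$. Therefore $d^TG\ell=d^T\chi=\mu\|d_u\|_D^2$. We keep this $\ell$ from now on.

*Step 2: an admissible curve is an orbit with summable residuals.* Put $w'_k:=z(k)-E(z(k)-z(k-1))$ and $\delta':=w'_k-w'_{k-1}$. Since $E^2=0$,
$$w'_k+E\delta'=z(k),\qquad\delta'=d+\ell/k+O(k^{-2}).$$
For large $k$, define $\zeta'\in\mathcal W^+$ by $\zeta_i':=\omega_i(k)$ if $z_i\equiv0$, and by $\zeta_i':=\mu D_i(\delta_i')^2/z_i(k)$ otherwise.

In the second case $\omega_i\equiv0$. If $d_i>0$, then $\zeta'_i=\chi_i/k+O(k^{-2}\ln k)$. If $d_i=0$, inspection of the leading term of $z_i$ gives $\zeta'_i=O(k^{-2})$. In all cases,
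$$\zeta'=\omega(k)+\chi/k+O(k^{-2}\ln k).$$
Thus $w'_k$ is a step from $w'_{k-1}$ with a residual of order $k^{-2}\ln k$.

Compare this step with the exact step from $w^k$. By (11) and (6),
$$\|w^{k+1}-w'_k\|_G\ \text{ converges},\qquad\sum_k\pi_i^k<\infty\quad\text{for every }i.\tag{19}$$
In particular, $\bar w^k-kd-\ell\ln k$ is bounded.

*Step 3: some cluster point lies on an admissible curve.* Let $L:=\{i\mid d_i=\ell_i=0\}$. For $i\in L$, we have $\delta'_i=O(k^{-2})$ and $\zeta_i'\ge\omega_i(k)$, and $\{\delta_i^k\}$ is bounded. Hence (19) gives
$$\sum_k\big(\tilde u_i^k\omega_i(k)+z_i(k)\zeta_i^k\big)<\infty\qquad(i\in L).$$
Since $\sum_k1/k=\infty$, there is a subsequence along which, for all $i\in L$,
$$\tilde u_i^k\to0\ \text{ if }\omega_i\not\equiv0,\qquad\zeta_i^k\to0\ \text{ if }z_i\not\equiv0.\tag{20}$$
For $i\notin L$ we have $\omega_i\equiv0$ and $\tilde u_i^k\to\infty$, so $\zeta_i^k\to0$ by (3). Thus (20) holds for every $i$.

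Pass to a further subsequence on which $\bar w^k-kd-\ell\ln k\to a^\infty$, and put $s^\infty:=Q(a^\infty)+Gd$. Along this subsequence, (3) gives
$$\zeta^k=kMd+(\ln k)M\ell+s^\infty+o(1).$$
For a large constant $\Lambda$, replace $(a,a^1)$ by $(a^\infty,\ a^1+\Lambda(a-a^\infty))$. The new curves are
$$z^\sharp(k)=z(k)+\Big(1-\frac\Lambda k\Big)(a^\infty-a),\qquad\omega^\sharp(k)=\omega(k)+\Big(1-\frac\Lambda k\Big)(s^\infty-s).$$
We check that $z^\sharp$ is admissible. The last $m$ rows of $\omega$ and of $\zeta^k$ vanish, hence so do those of $s^\infty$ and of $\omega^\sharp$. For the other rows there are three cases.

- *$z_i\not\equiv0$.* Then $\omega_i\equiv0$, and $s_i^\infty=0$ by (20), so $\omega_i^\sharp\equiv0$. If $i\notin L$, then $z_i^\sharp(k)\to\infty$. If $i\in L$, then $a_i^\infty\ge0$ and
 $$z_i^\sharp(k)=(1-\Lambda/k)a_i^\infty+(\Lambda a_i+a_i^1)/k.$$
 This is nonnegative when $\Lambda$ is large and $k\ge\Lambda$.

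- *$\omega_i\not\equiv0$.* Then $z_i\equiv0$, and $a_i^\infty=0$ by (20), so $z_i^\sharp\equiv0$. If $\omega_i(k)\to\infty$, then $\omega_i^\sharp(k)\to\infty$. Otherwise $s_i^\infty=\lim\zeta_i^k\ge0$ and
 $$\omega_i^\sharp(k)=(1-\Lambda/k)s_i^\infty+(\Lambda s_i+s_i^1)/k.$$
 This is nonnegative when $\Lambda$ is large and $k\ge\Lambda$.

- *$z_i\equiv\omega_i\equiv0$.* Then $z_i^\sharp=(1-\Lambda/k)a_i^\infty$ and $\omega_i^\sharp=(1-\Lambda/k)s_i^\infty$. Here $a_i^\infty\ge0$, $s_i^\infty\ge0$ and $a_i^\infty s_i^\infty=\lim\mu D_i(\delta_i^k)^2=0$.

So Step 2 applies to $z^\sharp$. For this curve the distance in (19) tends to zero along the subsequence, and therefore along the whole sequence. This proves (17). □

*Remark 4.1* If $\mu d_u\ne0$, part (i) shows that $\sum_k\|w^{k+1}-w^k-d_*\|=\infty$. The differences then cannot approach the certificate at a geometric rate, even for a linear program. For affine operators, part (ii) shows that $\|w^k/k-d_*\|$ has exact order $(\ln k)/k$ in this case and is $O(1/k)$ otherwise.

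## 5 The Second Algorithm

### 5.1 Algorithm 2

This is Algorithm 2 of [5] without its stopping test. Our $\varphi$ is the function (50) of [5], and our $v$ is the negative of the direction used there.

**Algorithm 2**

**Step 0.** Choose $w^0\in\mathcal W$, $\nu,\sigma\in\,]0,1[$ and $\gamma\in\,]0,2[$. Set $k=0$.

**Step 1.** Find a step $\tilde w^k=w^k+\delta^k$ whose residual $\xi^k$ satisfies (7).

**Step 2.** Put $\alpha_k^*:=\varphi_k/\|v^k\|_G^2$ and $\alpha_k:=\gamma\alpha_k^*$. Set
$$w^{k+1}:=(1-\sigma)w^k+\sigma P[w^k+\alpha_kv^k],$$
increase $k$ by one, and return to Step 1.

Criterion (7) gives $\|v^k\|_G\ge(1-\nu)\|\delta^k\|_G$. If $v^k=0$, then $w^k$ solves $\mathrm{VI}(Q)$, and we set $\alpha_k^*:=1$. From (8) and $\varphi_k\le2\|\delta^k\|_G\|v^k\|_G$ we obtain
$$\frac12\le\alpha_k^*\le\frac2{1-\nu}.\tag{21}$$
Hence the sequence is a run with $e_k=0$.

### 5.2 Convergence

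The step-size $\alpha_k^*$ is computed from the unshifted step, which contains the unknown vector $r_*$. The next lemma shows that it is nevertheless safe for the shifted step.

**Lemma 5.1** *For every $k$,*
$$2\hat\varphi_k-\alpha_k^*\|\hat v^k\|_G^2\ge\tfrac12Y(\hat\delta^k).$$

*Proof* We omit $k$. If $v=0$, then $r_*=0$ and both sides vanish. Otherwise put
$$X:=\|\hat v\|_G^2,\qquad Z:=2\hat\varphi-X,\qquad a:=\|r_*\|^2+2q^T\tilde u.$$
By (8), $Z\ge Y(\hat\delta)\ge\|\hat\delta_\lambda+B\delta_y\|^2$. We have $\delta_\lambda=\hat\delta_\lambda-r_*$, and (2) gives $r_*^T\hat\delta_\lambda=-q^T\tilde u$. Hence
$$\|v\|_G^2=X+a,\qquad\varphi=\hat\varphi+a-r_*^TB\delta_y.$$
Since $q^T\tilde u\ge0$,
$$-r_*^TB\delta_y=-r_*^T(\hat\delta_\lambda+B\delta_y)-q^T\tilde u\le\sqrt{aZ}.$$
Consequently,
$$2\hat\varphi-\alpha^*X=\frac{(X+Z)(X+a)-X\varphi}{X+a}\ge\frac{\frac12X(X+Z)+aZ-X\sqrt{aZ}}{X+a}\ge\frac Z2.$$
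The last inequality uses $X\sqrt{aZ}\le\frac12X^2+\frac12aZ$. □

**Theorem 5.1** *Let $\{w^k\}$ be generated by Algorithm 2.*

(i) *For every $\gamma\in\,]0,2[$, we have $w^k/\Theta_k\to d_*$.*

(ii) *If $\gamma\le1$ and (LV) has a solution, then $\{u^k\}$ converges to one, and $\{\lambda^k+\Theta_kr_*\}$ converges.*

(iii) *If $\gamma\le1$ and (LV) has no solution, then $\{u^k\}$ is unbounded.*

*Proof* By (8),
$$2\varphi_k-\alpha_k\|v^k\|_G^2=(2-\gamma)\varphi_k\ge\tfrac{2-\gamma}2Y(\delta^k).$$
Thus (12) holds, and Theorem 3.1 gives (i). For $\gamma\le1$, Lemma 5.1 gives (13) with $c=\kappa/2$, and Theorem 3.2 gives (ii).

For (iii), suppose that $\{u^k\}$ is bounded. Let $\check u_t$ and $m_t$ be the averages of $\tilde u^k$ and $\|\hat\delta^k\|_G^2$ over $0\le k<t$, with weights $\theta_k/\Theta_t$. By (14), for $z=(u,\lambda)$ with $u\in\mathcal U_*$,
$$(\check u_t-u)^TF(u)-\lambda^T(C\check u_t-b-r_*)+\frac c2m_t\le\frac{\|w^0-z\|_G^2}{2\Theta_t}.$$
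Fixing $u$ and taking $\lambda=0$ gives $m_t\le K(1+\|\check u_t\|)$. Boundedness of $\{u^k\}$ gives $\|\check u_t\|\le K(1+\sqrt{m_t})$. Hence $\{\check u_t\}$ is bounded. A cluster point $\check u$ satisfies
$$(\check u-u)^TF(u)-\lambda^T(C\check u-b-r_*)\le0,\qquad\forall u\in\mathcal U_*,\ \lambda\in\mathbb R^m.$$
As $\lambda$ is arbitrary, $\check u\in\mathcal U_*$. By Minty's lemma [23], $\check u$ solves (LV). □

The restriction $\gamma\le1$ in (ii) cannot be relaxed uniformly over the other parameters. The example below uses the explicit predictor proposed in Remark 5.1 of [5].

**Proposition 5.1** *Let $\mu,\nu,\sigma\in\,]0,1[$ and $\gamma\in\,]1,2[$ satisfy*
$$\sigma\gamma(1+\beta^2)>2,\qquad\beta:=\frac{\nu(1-\mu)}{1+\mu}.\tag{22}$$
*Then there is an affine problem with $n=2$ and $p=m=1$ such that (LV) has a unique solution, but Algorithm 2 generates a bounded sequence $\{u^k\}$ that does not converge. For every $\gamma\in\,]1,2[$, condition (22) holds for suitable $\mu,\nu,\sigma$.*

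*Proof* The last claim follows by taking $\sigma$ and $\nu$ near $1$ and $\mu$ near $0$.

Let $J$ be the rotation of $\mathbb R^2$ through a right angle, and let $x_*:=(\Lambda,\Lambda)$ with $\Lambda$ large. Take
$$f(x):=(1+\mu)\beta J(x-x_*),\quad g:=0,\quad A:=0,\quad B:=1,\quad b:=-1,\quad R:=I,\quad S:=1.$$
Then $r_*=1$ and $\mathcal U_*=\mathbb R_+^2\times\{0\}$. If $(x,0)$ solves (LV), then $f(x)\ge0$ and $x_*^Tf(x)=x^Tf(x)=0$, so $f(x)=0$. Hence $(x_*,0)$ is the unique solution.

Put $\eta^k:=x^k-x_*$, and start with $\|\eta^0\|=1$, $y^0=1$ and $\lambda^0=0$. Choose $\xi_y^k=0$ and $\xi_x^k=f(x^k)-f(\tilde x^k)$. Then $\|\xi_x^k\|=\nu(1-\mu)\|\delta_x^k\|$, so (7) holds.

*The variables $y$ and $\lambda$.* By induction from (3), we have $\lambda^k\le0$ and $0\le\tilde y^k\le y^k\le1$. Also $\lambda^{k+1}\le\lambda^k-\theta_k$, so $\zeta_y^k\to\infty$ and $\tilde y^k\to0$. Since $\alpha_k\ge1/2$,
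$$y^{k+1}\le(1-\sigma/2)y^k+\sigma\tilde y^k/2,$$
and therefore $y^k\to0$. The contributions of $(y,\lambda)$ to $\varphi_k$ and to $\|v^k\|_G^2$ both tend to $1$, and the first is always at most $8$.

*The variable $x$.* Its contribution to $\varphi_k$ is $\|\delta_x^k\|^2$, because $\xi^k_x\perp\delta^k_x$. The predictor satisfies
$$\delta_x^k\,(1+\mu x^k/\tilde x^k)=-f(x^k)$$
componentwise. As long as $\|\eta^k\|$ is bounded independently of $\Lambda$, this gives
$$\delta_x^k=-\beta J\eta^k+O(\|\eta^k\|^2/\Lambda),\qquad v_x^k=-\beta J\eta^k-\beta^2\eta^k+O(\|\eta^k\|^2/\Lambda).\tag{23}$$
Since $A=0$, inequality (10) applies to the $x$-block alone. Using $\alpha_k\|v^k\|_G^2=\gamma\varphi_k$, we obtain
$$(1+\mu)\big(\|\eta^{k+1}\|^2-\|\eta^k\|^2\big)\le\theta_k\big(16-(2-\gamma)\|\delta_x^k\|^2\big).$$
Put $\rho:=8/(\beta\sqrt{2-\gamma})$. For large $\Lambda$, (23) gives $\|\delta_x^k\|\ge\beta\|\eta^k\|/2$, so $\|\eta^k\|$ can increase only when $\|\eta^k\|\le\rho$. By (21) and induction,
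$$\|\eta^k\|^2\le\rho^2+64/(1-\nu)\quad\text{for all }k.$$
For large $\Lambda$, the projection is therefore inactive in $x$, and
$$\eta^{k+1}=(1-\theta_k\beta^2)\eta^k-\theta_k\beta J\eta^k+O(\|\eta^k\|^2/\Lambda).$$
In particular, the component of $\eta^{k+1}$ orthogonal to $\eta^k$ has length at least a fixed positive multiple of $\|\eta^k\|$. So $\eta^k\ne0$ for all $k$, and zero is the only possible limit.

If $\eta^k\to0$, then $\alpha_k^*\to1$ and $\theta_k\to\sigma\gamma$. By (22),
$$\frac{\|\eta^{k+1}\|^2}{\|\eta^k\|^2}\to1+\sigma\gamma\beta^2\big[\sigma\gamma(1+\beta^2)-2\big]>1,$$
which is a contradiction. □

If the constraint $y=-1$ in this example is replaced by $y=1$, the same parameters give convergence by [5]. The failure is therefore caused by inconsistency. The persistent constraint residual drives $\alpha_k^*$ to $1$, whatever step-size the primal variables require.

### 5.3 Convergence Rate

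**Theorem 5.2** *Let $\{w^k\}$ be generated by Algorithm 2 with $\gamma\le1$, and suppose that (LV) has a solution. Then the averages $\bar u_t$ of the computed predictors satisfy (16), and $\lambda^t/\Theta_t=-r_*+O(1/t)$.*

*Proof* Lemma 5.1 verifies (13), so both assertions follow from Theorem 3.2. □

*Remark 5.1* If $f$ and $g$ are Lipschitz continuous and $R,S$ are sufficiently large, the closed-form predictor of [5, Remarks 5.1 and 5.2] satisfies (7). Under the assumptions of Theorem 5.2, the method then needs only evaluations of $f$ and $g$, linear algebra and the projection $P$. It attains a gap of $O(1/t)$ for (LV) and an excess squared violation of $O(1/t^2)$, with no separate phase for computing $r_*$.

## 6 Conclusions

For continuous monotone operators on orthants, the inexact ADMM with LQP regularization can be run without knowing whether the problem is solvable. Its drift measures the distance from solvability and supplies a certificate when that distance is positive. The primal iterates converge to a solution of the least-violation problem whenever one exists, provided that the errors are summable, or that the relative criterion is used with $\gamma\le1$.

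The results have three limitations. First, the convergence proof for the primal iterates relies on polyhedrality and does not cover general convex cones. Second, for nonlinear operators, $d_*=0$ says only that arbitrarily small perturbations make the problem solvable. Third, for Algorithm 2 we proved convergence of the normalized iterates on arbitrary problems, but neither convergence of the differences nor an expansion such as (17).
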